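\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Vb}{V^{\mathrm{bin}}}
\newcommand{\Vr}{V^{\mathrm{rand}}}

\title{Exact Minimax Regret and the Price of Binary Sampling for Univariate Functions with Regular Maxima and Cusped Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Gokcesu and Gokcesu studied the cumulative regret of binary (midpoint) sampling under a regularity condition imposed at every local extremum of a univariate loss. We determine how far the condition at the minima can be weakened when the condition at the maxima is kept. Suppose the loss is $L$-Lipschitz at its local maxima and only H\"older, with exponent $\alpha<1$, at a global minimizer. Earlier guarantees for such losses are of order $T^{1-\alpha}$. We show that the minimax regret of deterministic methods is $(1+o(1))\frac{1-\alpha}{2\alpha}L\log_\varphi T$, where $\varphi$ is the golden ratio. Among methods that sample only midpoints, it is $(1+o(1))\frac{1-\alpha}{\alpha}L\log_2T$. Hence binary sampling costs exactly a factor $2\log_2\varphi\approx1.388$ in the limit. If the maxima are smooth, bounded regret is possible if and only if the modulus of continuity at the minimizer is $O(1/\log^2(1/h))$. For polynomial regularity at the maxima, we find the order of the minimax regret for every concave modulus at the minimizer, and show that randomization does not change it.
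\end{abstract}

\section{Introduction}
\subsection{Motivation}
A global optimization method learns about a loss $f$ only by evaluating it. When each evaluation has to be paid for, the natural performance measure is the cumulative regret. Guarantees on it usually rest on a bound on the growth of $f$ near its minimizer.

The binary sampling method of Gokcesu and Gokcesu \cite{source} is analyzed under a less common hypothesis: $|f(x)-f(x_E)|\le Cd(x-x_E)$ at every local extremum $x_E$, maxima included, for a convex $d$. The method always queries the midpoint of two adjacent earlier queries. Its stated regret bounds are $L\log_2(3T)$ for Lipschitz losses and $2.25H$ for smooth losses.

In a minimization problem, a condition at the maxima may look like a technical convenience. It is in fact a strong constraint. Digging a deep narrow well into a slope creates a local maximum at its rim, which the condition forbids. Such a well can therefore only lie at the bottom of a wide basin, as in $|\cos(k\pi x)|^\alpha$. This raises two questions. How much regularity can be removed at the minima before the logarithmic and constant bounds of \cite{source} become impossible? And what is lost by sampling only midpoints? We answer both with matching upper and lower bounds.

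\subsection{Related Works}
Sampling where a lower bound on the loss is smallest goes back to Piyavskii \cite{piyavskii} and Shubert \cite{shubert}. The cumulative regret of their method and its variants was studied in \cite{aaai}. That work uses one modulus at all extrema, and for the modulus $h^\alpha$ with $\alpha<1$ it gives regret $O(T^{1-\alpha})$.

Ozaki and Liu \cite{ozaki} recently proved that the Piyavskii--Shubert method has regret at most $2L$ on globally Lipschitz losses. The logarithm is thus unnecessary for that class. Their proof sums a separation inequality over adjacent queries, and we adapt this idea for one part of our queries. Munos \cite{munos} and Bouttier et al.\ \cite{bouttier} assume regularity only at a global optimizer, and so make no use of the opposite extrema.

For unimodal functions, Kiefer \cite{kiefer} proved that Fibonacci search is optimal, and Witzgall \cite{witzgall} treated an arbitrary first evaluation. Our rule for splitting a bracket is the golden section step described by Brent \cite{brent}. Inside one basin, our adversary is a version of Kiefer's argument. Combining global subdivision with local searches is established practice, see for instance \cite{mcs}. Hiding a well between the queries is the standard lower bound device, as in \cite{malherbe}.

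To our knowledge, the minimax regret with different moduli at the maxima and the minima has not been studied. The main difficulty is that the basins are unknown, and an interval that looks like one basin may later split into many. All proofs below are self-contained.

\subsection{Contributions and Organization}
\begin{enumerate}
\item In Section~\ref{sec:problem}, we separate the condition of \cite{source} into one at the maxima and one at a minimizer.
\item In Section~\ref{sec:method}, we give a sampling method with a binary version and a golden section version.
\item In Section~\ref{sec:upper}, we bound its regret for general moduli.
\item In Section~\ref{sec:lower}, we prove lower bounds for deterministic, binary and randomized methods.
\item In Section~\ref{sec:classes}, we deduce the exact leading constants for Lipschitz maxima, and the exact thresholds for bounded regret for smooth, polynomial and convex regularity.
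\end{enumerate}

\section{Problem Definition}\label{sec:problem}
Let $g$ and $\omega$ be known increasing bijections of $[0,\infty)$, with $g$ convex and $\omega$ concave. We write $g'$ for the right derivative. Local maximizers need not be strict and may be endpoints.

\begin{definition}\label{def:class}
The class $\cF(g,\omega)$ consists of the continuous $f:[0,1]\to\mathbb R$ such that, for all $x\in[0,1]$,
\begin{align}
f(z)-f(x)&\le g(|x-z|) &&\text{for every local maximizer } z,\label{eq:max}\\
f(x)-f(x_*)&\le \omega(|x-x_*|) &&\text{for one fixed global minimizer } x_*.\label{eq:min}
\end{align}
The subclass $\cF_0(g,\omega)$ also requires $|f(z)-f(x)|\le g(|x-z|)$ at every local maximizer $z$, and $|f(x)-f(y)|\le\omega(|x-y|)$ for all $x,y$.
\end{definition}

Our upper bounds hold on $\cF$ and our lower bounds use only $\cF_0$. The results therefore apply to every class in between. One such class is given by the condition of \cite{source}, with $g$ at all local maxima and $\omega$ at all local minima.

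A method chooses $x_1,\dots,x_T$ sequentially and observes each $f(x_t)$ exactly. With $f_*=f(x_*)$, its regret is
\begin{align*}
R_T=\sum_{t=1}^T\big(f(x_t)-f_*\big).
\end{align*}

\begin{definition}
A deterministic method is \emph{binary} if it first queries $0$ and $1$, and each later query either repeats an earlier one or is the midpoint of two adjacent earlier ones. The rule that chooses among these points is arbitrary.
\end{definition}

Let $\Vr_T\le V_T\le\Vb_T$ be the minimax (expected) regrets on $\cF(g,\omega)$ of randomized, deterministic and binary methods. All methods may know $T$. We put $\varphi=(1+\sqrt5)/2$ and
\begin{align*}
w(s)=\omega^{-1}(g(s)),\qquad \Gamma(s)=\ln^+\frac{s}{w(s)},\qquad F(x)=g^{-1}(f(x)-f_*),
\end{align*}
where a superscript $+$ on a number or a logarithm denotes the positive part. A basin of radius $s$ can hide a well of depth $g(s)$ and radius $w(s)$, and $\Gamma(s)$ measures the work needed to find it. The function $F$ expresses the loss in units of length and is used only in the analysis.

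Call $(a,y,b)$, with $0\le a\le y\le b\le1$ and $a<b$, a \emph{hump} if both of the following hold:
\begin{itemize}
\item $a=0$, or $a<y$ and $f(a)\le f(y)$;
\item $b=1$, or $y<b$ and $f(b)\le f(y)$.
\end{itemize}

\begin{lemma}\label{lem:basic}
Let $f\in\cF(g,\omega)$.
\begin{enumerate}
\item[(a)] $F(z)\le F(x)+|x-z|$ for every local maximizer $z$ and every $x$. In particular, $0\le F\le1$.
\item[(b)] If $(a,y,b)$ is a hump, then $F(y)\le F(x)+b-a$ for all $x\in[a,b]$.
\item[(c)] Let $p_1<\dots<p_k$ and $F_j=F(p_j)$. Then $\sum_j(F_{j+1}-F_j)^+$ is at most $1$, and it is at most $p_k-p_1$ if $F_k\le F_{k-1}$. Moreover,
\begin{align}
\sum_j|F_{j+1}-F_j|\le2,\qquad \sum_jF_j\le2+\sum_j\min(F_j,F_{j+1}).\label{eq:pack}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Since $g$ is convex and $g(0)=0$, it is superadditive. By \eqref{eq:max}, $g(F(z))\le g(F(x))+g(|x-z|)\le g(F(x)+|x-z|)$. Taking a global maximizer and $x=x_*$ gives $F\le1$.

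(b) Let $z$ maximize $f$ on $[a,b]$, with $z=y$ if possible. By the definition of a hump, $z$ can equal $a$ only if $a=0$, and $b$ only if $b=1$. So $z$ is a local maximizer and (a) applies.

(c) Put $p_{k+1}=1$. For each maximal run $F_i<\dots<F_j$ with $i<j$, the triple $(p_i,p_j,p_{j+1})$ is a hump, so $F_j-F_i\le p_{j+1}-p_i$. The intervals $[p_i,p_{j+1}]$ of different runs have disjoint interiors, and $p_{k+1}$ is not used if $F_k\le F_{k-1}$. This proves the first claim. Adding its mirror image gives the first bound in \eqref{eq:pack}. The second follows from $F_1\le1$ and $F_{j+1}=\min(F_j,F_{j+1})+(F_{j+1}-F_j)^+$.
\end{proof}

\section{The Valley Sampling Method}\label{sec:method}
The method has a splitting ratio $\theta\in\{1/2,\varphi^{-2}\}$ and a parameter $\eta\in(0,10^{-3}]$.

We call the queried points \emph{samples}. One sample is \emph{lower} than another if its value is smaller, or if the values are equal and it is older. A \emph{cell} is the closed interval between adjacent samples, and its \emph{bottom} is its lower endpoint. A \emph{candidate} is a sample $v$ that is the bottom of some cell, and $h(v)$ is the length of the longest such cell. A sample that is the bottom of two cells is the \emph{center of a valley}, and the union of these cells is the \emph{bracket} of the valley.

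\subsection{Algorithmic Framework}
\begin{enumerate}
\item Query $0$ and $1$.
\item Select a candidate $v$ with the smallest score $S(v)$. We call it the \emph{pivot}.\label{step:select}
\item Make the query associated with $v$, recompute the scores, and go to Step~\ref{step:select}.
\end{enumerate}

\subsection{Determination of the Query}
The query associated with $v$ lies in a longest cell with bottom $v$, at distance $\theta h(v)$ from $v$. For $\theta=1/2$ the method is binary.

\subsection{Determination of the Score}
For a candidate $v$, let
\begin{align*}
S_1(v)=\max_{\text{samples }x}\big\{f(x)-\omega\big(|x-v|+h(v)/\eta\big)\big\},\qquad
S_2(v)=f(v)-g\big(h(v)/\eta\big).
\end{align*}
The second quantity is the score of \cite{source} with an inflated cell length.

Now let $v$ be a center. Walk to the right through consecutive samples $v=z_0<z_1<\dots<z_m$ for as long as each is lower than the next. We call $[v,z_m]$ the \emph{right ascent}. Let $z_{m+1}$ be the next sample, or $z_{m+1}=1$ if $z_m=1$, and consider
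\begin{align}
f(z_m)-g\big(z_{m+1}-v+h(v)\big).\label{eq:S3}
\end{align}
Let $S_3(v)$ be the larger of \eqref{eq:S3} and its mirror image for the \emph{left ascent}. If $v$ is not a center, let $S_3(v)=+\infty$. The score is
\begin{align*}
S(v)=\max\big\{S_1(v),\ \min\{S_2(v),S_3(v)\}\big\}.
\end{align*}

\begin{lemma}\label{lem:valid}
For $f\in\cF(g,\omega)$, the pivot always has score at most $f_*$.
\end{lemma}
\begin{proof}
By \eqref{eq:min}, any candidate $u$ with $|u-x_*|\le h(u)/\eta$ has $S_1(u)\le f_*$. Let $J$ be a cell containing $x_*$, with bottom $v$. Then $S_1(v)\le f_*$. If $f(v)=f_*$, then $S_2(v)\le f_*$ and we are done. Otherwise $x_*$ is interior to $J$.

If $v$ is a center, then $(x_*,z_m,z_{m+1})$ is a hump. Hence $F(z_m)\le z_{m+1}-x_*\le z_{m+1}-v+h(v)$, and \eqref{eq:S3} is at most $f_*$. The left side is symmetric, so $S(v)\le f_*$.

If $v$ is not a center, assume $x_*<v$ by symmetry. Let $b$ be the next sample to the right of $v$, which is lower than $v$, or let $b=1$ if $v=1$. The hump $(x_*,v,b)$ gives $F(b)\le F(v)\le b-x_*$. If $b-v\le|J|$, then $F(v)\le2h(v)$ and $S(v)\le f_*$. Otherwise $b$ is a candidate with $b-x_*\le2h(b)$, so $S_1(b)$ and $S_2(b)$ are both at most $f_*$.
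\end{proof}

\begin{remark}
As in \cite{source}, no auxiliary continuous optimization problem is solved. The scores require only evaluations of $g$ and $\omega$ and comparisons.
\end{remark}

\section{General Cumulative Regret Analysis}\label{sec:upper}
Fix $f\in\cF(g,\omega)$, a horizon $T\ge2$, and an analysis parameter $\delta$ with $100\eta\le\delta\le1/10$. At step $t\ge3$, write $v_t$ for the pivot and $h_t=h(v_t)$. Put
\begin{align*}
\Lambda(s)=2+\frac{\Gamma(s)}{\ln(1/\theta)}.
\end{align*}
Informally, each wall of a basin receives at most $\Lambda(s)$ closely spaced queries above the level $F=s$. A wall of height $y$ occupies an interval of length almost $y$, so the heights add up to about $1$. The next three subsections make this precise.

\subsection{The Evolution of a Valley}
A cell of a bracket can be split only when the center is the pivot, and then the longer cell is split. Afterwards, the lower of the pivot and the new sample is a center whose bracket lies inside the old one. We regard it as the same valley. Thus valleys never disappear or merge, and the value at the center never increases.

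\begin{lemma}\label{lem:shrink}
The length of the longer cell of a bracket never increases. After $k$ splits it is at most $\theta^{(k-1)/2}$ times its value before these splits.
\end{lemma}
\begin{proof}
The first claim holds because each new cell lies in an old one. For cell lengths $a\ge b$, let $\Psi=\max(a,b/\sqrt\theta)$, so that $a\le\Psi\le a/\sqrt\theta$. If the center stays, the new lengths are $\theta a$ and $b$, and the new $\Psi$ is at most $\max(b,\sqrt\theta a)=\sqrt\theta\,\Psi$. If it moves, they are $(1-\theta)a$ and $\theta a$. Since $1-\theta\le\sqrt\theta$, the new $\Psi$ is then $\sqrt\theta a\le\sqrt\theta\,\Psi$.
\end{proof}

Call step $t$ \emph{local} if $h_t<\eta F(v_t)$. At such a step $S_2(v_t)>f_*$. By Lemma~\ref{lem:valid}, $v_t$ is then a center and $S_3(v_t)\le S(v_t)$. A valley is \emph{opened} at its first local step.

Number the opened valleys in the order of opening. For valley $i$, just before the query that opens it, let $c_i$ be the center, $B_i=[c_i^-,c_i^+]$ the bracket, and $\lambda_i\le f_*$ the score. Put $r_i=g^{-1}(f(c_i)-\lambda_i)$. Then
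\begin{align}
|c_i^\pm-c_i|<\eta F(c_i)\le\eta r_i.\label{eq:small}
\end{align}
The ascents of valley $i$ will always mean those at this moment. A \emph{long descent} for valley $i$ is an interval $[p,q]$ with $q-p\ge F(q)/2$ on which $f$ is strictly decreasing, or which is the left ascent of a valley $j>i$.

\begin{lemma}\label{lem:slope}
Fix an opened valley, drop its index, and put $\ell=(1-7\eta)\max(r,F(c^+))$. The following statements and their mirror images hold.
\begin{enumerate}
\item[(a)] The right ascent contains $[c,c+\ell]$.
\item[(b)] If $c^+\le q\le c+\ell$, then $F(q)\ge(1-3\eta)F(c^+)-3\eta(q-c+r)$.
\item[(c)] If $[p,q]$ is a long descent with $p\le c+\ell$ and $q\ge c^+$, then
\begin{align*}
q-p\le4\eta(p-c+r),\qquad F(c^+)\le12\eta(p-c+r).
\end{align*}
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, at the opening, every cell $J$ with bottom $v$ satisfies
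\begin{align}
|J|\le h(v)\le\eta\big(F(v)+|v-c|+r\big).\label{eq:mesh}
\end{align}
Since $S(v)\ge\lambda$, either $S_2(v)\ge\lambda$ or $S_1(v)\ge\lambda\ge S_1(c)$. In the first case,
\begin{align*}
g(h(v)/\eta)\le f(v)-\lambda\le g(F(v))+g(r)\le g(F(v)+r).
\end{align*}
In the second, the sample $x$ attaining $S_1(v)$ has $|x-v|+h(v)/\eta\le|x-c|+h(c)/\eta$. So $h(v)/\eta\le|v-c|+r$ by \eqref{eq:small}.

(a) Let $c=z_0<\dots<z_m$ and $z_{m+1}$ be as in \eqref{eq:S3}, and put $W=z_{m+1}-c+\eta r$. From $S_3(c)\le\lambda$ we get $f(z_m)-\lambda\le g(W)$, so $r\le W$ and $F(c^+)\le F(z_m)\le W$. By \eqref{eq:mesh}, both $z_m-z_{m-1}$ and $z_{m+1}-z_m$ are at most $3\eta W$. Hence
\begin{align}
z_{m-1}-c\ge(1-7\eta)W\ge\ell.\label{eq:reach}
\end{align}

(b) Consider any $q\in[z_k,z_{k+1})$ with $1\le k<m$, and let $\nu=F(z_k)+q-c+r$. By \eqref{eq:mesh}, $z_{k+1}-z_{k-1}\le2\eta\nu$. Either $F(z_k)\le F(q)$ or $(z_{k-1},z_k,q)$ is a hump. In both cases $F(z_k)\le F(q)+2\eta\nu$. Therefore $(1-2\eta)\nu\le F(q)+q-c+r$. With $\mu=3\eta(F(q)+q-c+r)$, we obtain
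\begin{align}
z_{k+1}-z_{k-1}\le\mu,\qquad F(c^+)\le F(z_k)\le F(q)+\mu.\label{eq:mu}
\end{align}
By \eqref{eq:reach}, this applies to every $q$ in (b). It gives the claim when $F(q)\le F(c^+)$, and the claim is trivial otherwise.

(c) A long descent cannot contain a cell $[z_j,z_{j+1}]$ with $j<m$, because $z_j$ is lower than $z_{j+1}$. As $p\le z_{m-1}$, it follows that $q\in[z_k,z_{k+1})$ for some $1\le k<m$, and that $p>z_{k-1}$. So $q-p\le\mu$ by \eqref{eq:mu}, and $F(q)\le2\mu$. Substituting into the definition of $\mu$ gives $\mu\le9\eta\mu+3\eta(p-c+r)$. Hence $\mu\le4\eta(p-c+r)$. Finally, $F(c^+)\le3\mu$ by \eqref{eq:mu}.
\end{proof}

By part (a), the left ascent of valley $j$ has length at least $(1-7\eta)r_j\ge F(c_j)/2$. It is therefore a long descent for every $i<j$.

\begin{lemma}\label{lem:sums}
We have $\sum_iF(c_i)\le4$ and $\sum_ir_i\le3+4\ln T/\ln(1/\eta)$. If $i<j$ and $c_j\in B_i$, then $r_j\le3\eta r_i$.
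\end{lemma}
\begin{proof}
Let $i<j$. When $j$ is opened, the current center of $i$ lies in $B_i$. It does not lie on an ascent of $j$, since every sample there other than $c_j$ has a lower neighbor. By Lemma~\ref{lem:slope}(a) and \eqref{eq:small},
\begin{align}
(1-7\eta)r_j\le|c_i-c_j|+\eta F(c_i).\label{eq:sep}
\end{align}
This gives the last claim. It also gives
\begin{align*}
(1-8\eta)\min(F(c_i),F(c_j))\le|c_i-c_j|+\eta|F(c_i)-F(c_j)|.
\end{align*}
So the $c_i$ are distinct. Sorting them and using \eqref{eq:pack}, we get $\sum_iF(c_i)\le2+(1+2\eta)/(1-8\eta)\le4$.

By Lemma~\ref{lem:slope}(a), $r_i\le1$ and the intervals $[c_i-r_i/4,c_i+r_i/4]$ lie in $[0,1]$. Suppose those of $i<j$ meet. Then \eqref{eq:sep} gives $r_j\le r_i$, so $|c_i-c_j|\le r_i/2$. If $c_j\in B_i$, then $r_j\le3\eta r_i$. Otherwise, say $c_j>c_i^+$. Lemma~\ref{lem:slope}(c), applied to the left ascent of $j$, gives $(1-7\eta)r_j\le6\eta r_i$. In both cases $r_j\le\sqrt\eta\,r_i$.

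Thus each point lies in at most $1+2\ln T/\ln(1/\eta)$ of the intervals with $r_i\ge1/T$. These $r_i$ sum to at most twice that number, and the remaining ones sum to at most $1$.
\end{proof}

\subsection{The Length Occupied by the Walls}
For each opened valley, define
\begin{align*}
y_i^\pm=\min\{F(c_i^\pm),F(c_i)/\delta\},\qquad e_i=24\eta r_i/\delta,\qquad
U_i^+=\big(c_i+e_i,\ c_i+(1-3\delta)y_i^+-e_i\big).
\end{align*}
The interval is empty if its endpoints are not in increasing order. Define $U_i^-$ symmetrically, and let $U$ be the union of all $U_i^\pm$. By Lemma~\ref{lem:slope}(a), $U_i^+$ lies in $[c_i,c_i+\ell]$, and hence in the right ascent. We will use the following fact:
\begin{align}
\text{if $U_i^+\ne\emptyset$, no long descent $[p,q]$ for $i$ has $p\le\sup U_i^+$ and $q\ge c_i^+$.}\label{eq:nodescent}
\end{align}
Indeed, Lemma~\ref{lem:slope}(c) would give $y_i^+\le12\eta(y_i^++r_i)\le e_i$, making $U_i^+$ empty.

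\begin{lemma}\label{lem:disjoint}
The intervals $U_i^\pm$ are pairwise disjoint.
\end{lemma}
\begin{proof}
Clearly $U_i^-\cap U_i^+=\emptyset$. By symmetry, suppose that $i<j$ and that $U_i^+$ meets $U_j^-\cup U_j^+$. There are three cases, each impossible.
\begin{enumerate}
\item If $c_j>c_i^+$, the left ascent $[p,c_j]$ of $j$ has $p\le\sup U_i^+$. This contradicts \eqref{eq:nodescent}.
\item If $c_j\in B_i$, then $y_j^\pm\le r_j/\delta\le3\eta r_i/\delta$. So $U_j^\pm$ lie within distance $e_i$ of $c_i$.
\item If $c_j<c_i^-$, the right ascent of $j$ stops before the current center of $i$. So $U_j^\pm$ lie to the left of $c_i^+\le c_i+e_i$.\qedhere
\end{enumerate}
\end{proof}

Some walls do not belong to an opened valley. Call a point $q$ with $s=F(q)>0$ \emph{steep} if some $v$ has $|v-q|\le\delta s$ and $F(v)\le\delta s$. Call $q$ \emph{covered} if $q\in B_i$ and $s<F(c_i)/\delta$ for some $i$. Let $n_0(s)$ be the number of steep points with $F(q)=s$ that are not covered.

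\begin{lemma}\label{lem:steep}
We have $\int_0^1n_0(s)\,ds\le(1-|U|)/(1-3\delta)$.
\end{lemma}
\begin{proof}
Let $q$ be steep. Let $\pi(q)$ be the point at distance $(1-3\delta)s$ from $q$ on the side opposite to $v$. Suppose $v>q$, and take $p\in[\pi(q),q]\cap[0,1]$. The maximum of $F$ on $[p,v]$ is at least $s>F(v)$. It is not attained at a local maximizer, since Lemma~\ref{lem:basic}(a) would then give $s\le\delta s+(1-2\delta)s$. So it is attained only at $p$, and $p\ne0$. Hence $\pi(q)\in[0,1]$ and $f$ is strictly decreasing on $[\pi(q),q]$. Symmetrically, if $v<q$, then $f$ is strictly increasing on $[q,\pi(q)]\subset[0,1]$.

Next we show that $\pi(q)\in U$ implies that $q$ is covered. By symmetry let $\pi(q)\in U_i^+$, and drop the index $i$. If $\pi(q)<q$, then $[\pi(q),q]$ is a long descent, contradicting \eqref{eq:nodescent}. So $f$ is strictly increasing on $[q,\pi(q)]$. Since $f(c^-)\ge f(c)$, this forces $q>c^-$. Also,
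\begin{align*}
(1-3\delta)s=\pi(q)-q<(1-3\delta)y^+-e-(q-c).
\end{align*}
If $q>c^+$, this gives $s<y^+-e$, whereas Lemma~\ref{lem:slope}(b) gives $s\ge y^+-9\eta r/\delta>y^+-e$. Thus $q\in B$. Then $q-c\ge-e$, so $s<y^+\le F(c)/\delta$, and $q$ is covered.

Finally, assign each uncovered steep point $q$ to the maximal interval $P$ of strict monotonicity of $f$ that contains $q$ and $\pi(q)$. These intervals have disjoint interiors. Within one $P$, the point $q$ is determined by $s$. As $s$ grows, $q$ moves uphill, which is also the direction from $q$ to $\pi(q)$. So $s\mapsto\pi(q)$ multiplies distances by at least $1-3\delta$, and it takes values in $P\setminus U$. The levels assigned to $P$ therefore have measure at most $|P\setminus U|/(1-3\delta)$. Summing over $P$ proves the lemma.
\end{proof}

\subsection{Counting the Queries Above a Level}
For $s\in(0,1)$, let
\begin{align*}
\cT(s)=\{3\le t\le T:\ F(x_t)>s,\ h_t<\eta\delta s\}.
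\end{align*}

\begin{lemma}\label{lem:count}
We have $\int_0^1|\cT(s)|/\Lambda(s)\,ds\le\kappa$, where
\begin{align*}
\kappa=\min\left\{\frac9\delta,\ \ \frac1{1-3\delta}+\frac{600\eta}{\delta}\Big(1+\frac{\ln T}{\ln(1/\eta)}\Big)\right\}.
\end{align*}
\end{lemma}
\begin{proof}
Fix $s$ different from all $F(x_t)$. In this proof $\log$ has base $1/\theta$. A \emph{crossing} is a cell whose endpoints have $F$-values on opposite sides of $s$. When a crossing is split, exactly one part is a crossing, and we regard it as the same crossing. Splitting any other cell creates zero or two new crossings.

Let $t\in\cT(s)$. If $F(v_t)<s$, the new cell between $v_t$ and $x_t$ is a crossing, and we say that $t$ \emph{hits} it. If $F(v_t)>s$, then step $t$ is local, and we call it a \emph{flat step} of its valley.

Put $h_{\max}=\eta\delta s$ and $h_{\min}=\eta w(s)/2$, so that $2+\log^+(h_{\max}/h_{\min})\le\Lambda(s)$. If the cell split at step $t$ has an endpoint with $F>s$, then $S_1(v_t)\le f_*$ gives $g(s)\le\omega(h_t+h_t/\eta)$. Hence $h_t\ge h_{\min}$. This applies to all flat steps, and to all hits of a crossing except possibly the first.

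\emph{Step 1: charging the queries.} Charge each hit to its crossing. Successive hits $t<t'$ of one crossing have $h_{t'}\le\theta h_t$. So a crossing whose hits all have $h_t\le h$ receives at most $1+\log^+(h/h_{\min})$ hits. In particular, it receives at most $\Lambda(s)$.

Suppose a valley has $k\ge1$ flat steps, the last of which splits a cell of length $h'\ge h_{\min}$. By Lemma~\ref{lem:shrink},
\begin{align*}
k\le2+2\log(h_{\max}/h').
\end{align*}
If the center stays above level $s$ until time $T$, charge these $k\le2\Lambda(s)$ steps to the valley. Otherwise, a later step moves the center below $s$. That step splits a cell of length at most $h'$ and creates two crossings. Charge $k/2$ to each. Including its hits, each of the two receives at most
\begin{align*}
1+\log(h_{\max}/h')+1+\log(h'/h_{\min})\le\Lambda(s).
\end{align*}
A crossing is created only once, so it receives the flat steps of at most one valley. Let $\hat c_i$ be the center of valley $i$ after $T$ queries. We have shown that
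\begin{align}
\frac{|\cT(s)|}{\Lambda(s)}\le\#\{\text{charged crossings}\}+2\,\#\{i:F(\hat c_i)>s\}.\label{eq:charge}
\end{align}

\emph{Step 2: locating the charged crossings.} In the final cell of each charged crossing, choose an interior point $q$ with $F(q)=s$. If the crossing is hit at a step with $F(v_t)\le\delta s$, then $q$ is steep. Otherwise it is charged for a step with $F(v_t)>\delta s>h_t/\eta$. That step is local, so it belongs to an opened valley $i$. Then $q\in B_i$ and $F(c_i)\ge F(v_t)>\delta s$, so $q$ is covered.

Let $N_i(s)$ be the number of final cells in $B_i$ that are crossings. The right side of \eqref{eq:charge} is at most $n_0(s)+\sum_{i\ge1}n_i(s)$, where
\begin{align*}
n_i(s)=N_i(s)\,\mathbf 1[s<F(c_i)/\delta]+2\cdot\mathbf 1[s<F(\hat c_i)].
\end{align*}

\emph{Step 3: integrating over the levels.} Read the final samples from $c_i^-$ to $\hat c_i$. The number of crossings between them is $\mathbf 1[F(\hat c_i)<s<F(c_i^-)]$ plus twice the number of upward crossings. As $\hat c_i$ is a center, Lemma~\ref{lem:basic}(c) bounds the integral of the number of upward crossings by $\hat c_i-c_i^-$. These samples therefore contribute at most $y_i^--F(\hat c_i)+2(\hat c_i-c_i^-)$ to $\int n_i$. Adding the right side and the last term of $n_i$ gives
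\begin{align*}
\int_0^1n_i(s)\,ds\le y_i^-+y_i^++2|B_i|\le y_i^-+y_i^++4\eta F(c_i).
\end{align*}
By Lemmas~\ref{lem:sums} and~\ref{lem:steep}, the integral in the statement is at most
\begin{align}
\frac{1-|U|}{1-3\delta}+\sum_i(y_i^-+y_i^+)+16\eta.\label{eq:total}
\end{align}
Since $\sum_i(y_i^-+y_i^+)\le8/\delta$, this is at most $9/\delta$. On the other hand, Lemma~\ref{lem:disjoint} gives $|U|\ge\sum_i\big((1-3\delta)(y_i^-+y_i^+)-4e_i\big)$. So \eqref{eq:total} is also at most
\begin{align*}
\frac{1+96(\eta/\delta)\sum_ir_i}{1-3\delta}+16\eta,
\end{align*}
and Lemma~\ref{lem:sums} gives the second term in $\kappa$.
\end{proof}

\begin{theorem}\label{thm:upper}
For $f\in\cF(g,\omega)$, $100\eta\le\delta\le1/10$ and any $s_0>0$, the method has regret
\begin{align*}
R_T\le\frac{4g(1)}{\eta\delta^2}+\frac1{1-\delta}\Big(Tg(s_0)+\kappa\sup_{s_0<s<1}g'(s)\Lambda(s)\Big),
\end{align*}
where an empty supremum is zero.
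\end{theorem}
\begin{proof}
Call step $t\ge3$ \emph{light} if $h_t\ge\eta\delta^2F(x_t)$. The query $x_t$ is at distance at least $\theta h_t\ge h_t/3$ from all earlier ones. So any two light queries satisfy $\min(F(x_t),F(x_{t'}))\le3|x_t-x_{t'}|/(\eta\delta^2)$. By \eqref{eq:pack}, their $F$-values sum to at most $2+3/(\eta\delta^2)$. Since $g(F)\le g(1)F$, the light queries and the first two queries cost at most $4g(1)/(\eta\delta^2)$ in total.

Any other step $t$ belongs to $\cT(s)$ for all $s\in(\delta F(x_t),F(x_t))$. By convexity, the integral of $g'$ over this range is at least $(1-\delta)g(F(x_t))$. These steps therefore cost at most
\begin{align*}
\frac1{1-\delta}\int_0^1|\cT(s)|\,g'(s)\,ds.
\end{align*}
Use $|\cT(s)|\le T$ for $s\le s_0$ and Lemma~\ref{lem:count} for $s>s_0$.
\end{proof}

\begin{remark}\label{rem:fixed}
With $\theta=1/2$, $\eta=10^{-3}$ and $\delta=1/10$, we have $\kappa\le90$, and the method is binary and does not use $T$. We use this choice whenever only the order of the regret matters.
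\end{remark}

\section{General Lower Bounds}\label{sec:lower}
Fix an integer $n\ge1$ and $\epsilon\in(0,1/2]$. Put $\sigma=1/(2n)$ and $D=g((1-\epsilon)\sigma)$. Divide $[0,1]$ into $n$ equal \emph{blocks}. The \emph{core} of a block consists of the points within $\epsilon\sigma$ of its midpoint.

A \emph{$\xi$-profile} is a continuous piecewise linear function $\psi$ with slopes in $[-\xi,\xi]$ that vanishes at the ends of the blocks and, on each block, strictly increases to a peak and then strictly decreases. The loss $-g(\psi)$ has $n$ very shallow basins. We plant a well in one of them.

\begin{lemma}\label{lem:plant}
The following holds for all sufficiently small $\xi>0$. Let $\psi$ be a $\xi$-profile. Let $J$ be a closed interval in a core that contains the peak of its block and has $|J|\ge2w(\sigma)$. Let $f$ equal $-g(\psi)$ outside the interior of $J$, equal $-D$ at the midpoint of $J$, and be linear on each half of $J$. Then $f\in\cF_0(g,\omega)$, and each query outside the interior of $J$ has regret at least $D-g(\xi)$.
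\end{lemma}
\begin{proof}
Take $\xi\le1$ with $g(\xi)<D$ and $\xi g'(1)\le D/w(\sigma)$. On each block, $f$ strictly decreases and then strictly increases. Its local maximizers are thus the ends of the blocks, where $f=0$. For any such end $z$ we have $|f(x)|\le g(|x-z|)$. Outside $J$ this holds because $\psi(x)\le|x-z|$, and inside $J$ because $|x-z|\ge(1-\epsilon)\sigma$.

Moreover, $f$ has range $[-D,0]$ and Lipschitz constant at most $D/w(\sigma)$. Since $\omega$ is concave and $\omega(w(\sigma))\ge D$,
\begin{align*}
|f(x)-f(y)|\le D\min\{1,|x-y|/w(\sigma)\}\le\omega(|x-y|).
\end{align*}
The last claim follows from $f_*=-D$ and $\psi\le\xi$.
\end{proof}

\begin{theorem}\label{thm:det}
Suppose that
\begin{align}
T\sigma\le\log_{1/\theta}\frac{\epsilon\sigma}{8w(\sigma)}.\label{eq:budget}
\end{align}
If $\theta=\varphi^{-2}$, then $V_T\ge TD$. If $\theta=1/2$, then $\Vb_T\ge TD$.
\end{theorem}
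\begin{proof}
An adversary maintains a profile $\psi$ and answers with $-g(\psi)$. In each core it also maintains two adjacent intervals, the \emph{sides}, which meet at the peak. The profile is linear on each side, and no past query lies in the interior of a side.

Let $a_0$ be the power of two in $(\epsilon\sigma/4,\epsilon\sigma/2]$. Initially each peak is a multiple of $a_0$ nearest to the midpoint of its block, both sides have length $a_0$, and the slopes are at most $3^{-T}\xi$ in absolute value.

Only a query in the interior of a side changes this state. Let that side have length $a$, let the other have length $b$, and let the query be at distance $u$ from the peak. Before answering, the adversary makes one of two moves.
\begin{itemize}
\item \emph{Keep} $\psi$. The new sides have lengths $u$ and $b$.
\item \emph{Raise} $\psi$ at the query to just above the peak, interpolating linearly within that side. The new sides have lengths $u$ and $a-u$.
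\end{itemize}
Both moves preserve all past answers. We claim that the adversary can play so that, after $k$ moves in a block, its longer side has length at least $a_0\theta^{k/2}$.

\emph{Binary methods.} The adversary always keeps. The cells of a binary method are dyadic intervals, so its first query in the interior of a dyadic interval is the midpoint of that interval. Hence the sides remain dyadic, and each move halves the product of their lengths. This proves the claim for $\theta=1/2$.

\emph{Deterministic methods.} Let $\Phi(a,b)=\max(a+b/\varphi,\ b+a/\varphi)$, so that $\Phi(a,b)\le\varphi\max(a,b)$. The adversary keeps if $\Phi(u,b)\ge\Phi(a,b)/\varphi$. This always holds when $a\le b$. Otherwise $a>b$, and the adversary raises. In that case
\begin{align*}
\Phi(u,a-u)+\frac{\Phi(u,b)}{\varphi}\ge\Big(a-\frac{u}{\varphi^2}\Big)+\frac1\varphi\Big(b+\frac u\varphi\Big)=\Phi(a,b),
\end{align*}
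so $\Phi(u,a-u)\ge(1-\varphi^{-2})\Phi(a,b)=\Phi(a,b)/\varphi$. Since $\Phi(a_0,a_0)=\varphi a_0$, the claim follows for $\theta=\varphi^{-2}$.

At a raise we also have $u+b/\varphi<(a+b/\varphi)/\varphi$, so $u<a/\varphi$ and $a-u>a/3$. If the new peak exceeds the old one by a small enough amount, the largest slope at most triples. Thus $\psi$ remains a $\xi$-profile.

After $T$ queries, some block has seen at most $T/n=2T\sigma$ moves. By \eqref{eq:budget}, its longer side $J$ has length at least $a_0\theta^{T\sigma}\ge2w(\sigma)$. The function of Lemma~\ref{lem:plant} agrees with all the answers, so the method has regret at least $T(D-g(\xi))$ on it. Let $\xi\to0$.
\end{proof}

\begin{theorem}\label{thm:rand}
For every $s\in(0,1]$ with $\Gamma(s)\ge16$,
\begin{align*}
\Vr_T\ge\frac{g(s/4)}{64}\min\Big\{T,\frac{\Gamma(s)}{s}\Big\}.
\end{align*}
\end{theorem}
\begin{proof}
Take $\epsilon=1/2$ and $n=\lceil1/(2s)\rceil$, so that $s/2\le\sigma\le s$ and $D\ge g(s/4)$. Put
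\begin{align*}
m=\Big\lfloor\log_5\frac{\sigma}{2w(\sigma)}\Big\rfloor\ge\frac{\Gamma(s)-\ln4}{\ln5}-1\ge\frac{\Gamma(s)}2,\qquad
T'=\min\Big\{T,\Big\lfloor\frac{m}{8\sigma}\Big\rfloor\Big\}\ge\frac1{32}\min\Big\{T,\frac{\Gamma(s)}s\Big\}.
\end{align*}
In each block, let $J_0$ be the core. For $1\le k\le m$, let $J_k$ be the second or the fourth fifth of $J_{k-1}$, chosen by independent fair coins. Let $\psi$ interpolate linearly between the value $0$ at the ends of the block, $(k+1)\xi'$ at the ends of $J_k$, and $(m+2)\xi'$ at the midpoint of $J_m$. For small $\xi'$ this is a $\xi$-profile. As $|J_m|\ge2w(\sigma)$, we may plant the well in $J_m$ of an independent, uniformly chosen block. Call the result $f$.

Run the method for $T'$ steps on $-g(\psi)$, with all $J_0$ revealed in advance. At each query, as long as the last revealed interval of its block contains the query and is not $J_m$, reveal the next interval. The revealed intervals determine the answers. Each newly revealed interval contains the query with conditional probability at most $1/2$. So a query reveals at most two intervals in expectation.

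Querying $J_m$ requires $m$ revelations in its block. The expected number of blocks whose $J_m$ is queried is therefore at most $2T'/m\le n/2$. With probability at least $1/2$, the chosen block is not among them. The run on $f$ is then identical for $T'$ steps and has regret at least $T'(D-g(\xi))$. Averaging over $f$ and letting $\xi\to0$ proves the theorem.
\end{proof}

\section{Results for Various Function Classes}\label{sec:classes}
\subsection{Lipschitz Maxima}
The following is our main result.

\begin{theorem}\label{thm:main}
Let $g(s)=Ls$ and $\omega(h)=Mh^\alpha$, with fixed $L,M>0$ and $0<\alpha<1$. As $T\to\infty$,
\begin{align*}
V_T=(1+o(1))\,\frac{1-\alpha}{2\alpha}\,L\log_\varphi T,\qquad
\Vb_T=(1+o(1))\,\frac{1-\alpha}{\alpha}\,L\log_2T,\qquad
\Vr_T=\Theta(\log T).
\end{align*}
\end{theorem}
\begin{proof}
Put $\beta=(1-\alpha)/\alpha$, so that $s/w(s)$ is a constant multiple of $s^{-\beta}$. Take $\theta=\varphi^{-2}$ for $V_T$ and $\theta=1/2$ for $\Vb_T$. In both cases the claimed leading term is $L\beta\log_{1/\theta}T$.

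For the upper bound, run the method with $\eta=\sqrt{\ln\ln T}/\ln T$. Then $1/\eta=o(\ln T)$ and $\eta\ln T/\ln(1/\eta)\to0$. For fixed $\delta$ and $s_0=1/T$, Theorem~\ref{thm:upper} gives, uniformly in $f$,
\begin{align*}
R_T\le\frac{1+o(1)}{(1-\delta)(1-3\delta)}\,L\beta\log_{1/\theta}T.
\end{align*}
Now let $\delta\to0$.

For the lower bound, fix $\epsilon$ and take $n=\lceil T/(2(1-\epsilon)\beta\log_{1/\theta}T)\rceil$. The left side of \eqref{eq:budget} is $(1-\epsilon+o(1))\beta\log_{1/\theta}T$, and the right side is $(1+o(1))\beta\log_{1/\theta}T$. So Theorem~\ref{thm:det} applies for large $T$ and gives $((1-\epsilon)^2+o(1))L\beta\log_{1/\theta}T$. Now let $\epsilon\to0$.

Finally, Theorem~\ref{thm:rand} with $s=(\ln T)/T$ gives $\Vr_T=\Omega(\log T)$.
\end{proof}

\begin{itemize}
\item The ratio $\Vb_T/V_T$ tends to $2\log_2\varphi\approx1.388$ for all $L$, $M$ and $\alpha<1$. No choice of scores removes this cost of sampling midpoints.
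\item To leading order, the bound $L\log_2(3T)$ of \cite{source} is attainable by a binary method exactly when $\alpha\ge1/2$. It is attainable by a deterministic method exactly when $\alpha\ge1/(1+2\log_2\varphi)\approx0.419$.
\item For $\alpha=1$, the function $\Gamma$ is constant and Theorem~\ref{thm:upper} gives bounded regret, in agreement with \cite{ozaki}. The logarithm becomes necessary as soon as $\alpha<1$.
\end{itemize}

\begin{remark}
The exact constants use the horizon through $\eta$. The horizon-free method of Remark~\ref{rem:fixed} attains the same order. We do not determine the leading constant for randomized methods.
\end{remark}

\subsection{Smooth Maxima}
In the rest of the paper, each statement about the minimax regret holds for all three of $\Vr_T$, $V_T$ and $\Vb_T$.

\begin{theorem}\label{thm:smooth}
Let $g(s)=Hs^2$. The minimax regret is bounded in $T$ if and only if $\omega(h)=O(1/\ln^2(1/h))$ as $h\to0$.
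\end{theorem}
\begin{proof}
If $s\Gamma(s)$ is bounded on $(0,1]$, Theorem~\ref{thm:upper} with $s_0\to0$ gives bounded regret. If it is not, Theorem~\ref{thm:rand} with $T\to\infty$ gives unbounded regret. Since $s\ln(1/s)$ is bounded, $s\Gamma(s)$ is bounded exactly when $w(s)\ge e^{-C/s}$ for some $C>0$ and all small $s$. With $h=e^{-C/s}$, this reads $\omega(h)\le HC^2/\ln^2(1/h)$.
\end{proof}

Thus bounded regret survives every H\"older cusp at the minimizer when the maxima are smooth.

\subsection{Polynomial Extension}
\begin{theorem}\label{thm:poly}
Let $g(s)=Ks^p$ with $p\ge1$, and put
\begin{align*}
Q_T=\sup_{0<s\le1}g(s)\min\Big\{T,\frac{\Gamma(s)}s\Big\}.
\end{align*}
There are $C_1,C_2>0$, depending only on $K$ and $p$, such that for every $\omega$ and every $T\ge2$,
\begin{align*}
C_1(1+Q_T)\le1+\Vr_T\le1+\Vb_T\le C_2(1+Q_T).
\end{align*}
\end{theorem}
\begin{proof}
Choose $s_0$ with $Tg(s_0)=1+Q_T$. For $s_0<s<1$ we have $Tg(s)>Q_T$, and hence $g(s)\Gamma(s)/s\le Q_T$. As $g'(s)=pg(s)/s$, this gives $g'(s)\Lambda(s)\le2pK+pQ_T/\ln2$. Theorem~\ref{thm:upper} yields the upper bound.

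For the lower bound, a term of the supremum with $\Gamma(s)<16$ is at most $16K$. Any other term is at most $64\cdot4^p\,\Vr_T$ by Theorem~\ref{thm:rand}.
\end{proof}

\begin{itemize}
\item For $p=1$, the minimax regret is bounded if and only if $\Gamma$ is bounded, that is, $\omega(h)=O(h)$.
\item For $p>1$, it is bounded if and only if $s^{p-1}\Gamma(s)$ is bounded. As in Theorem~\ref{thm:smooth}, this means $\omega(h)=O\big((\ln(1/h))^{-p/(p-1)}\big)$.
\item If $\omega(h)=(\ln(1/h))^{-\gamma}$ near $0$ and $1/p+1/\gamma>1$, then $\Gamma(s)=\Theta(s^{-p/\gamma})$ as $s\to0$. The minimax regret is then $\Theta\big(T^{1-p\gamma/(p+\gamma)}\big)$.
\end{itemize}

\subsection{Convex Extension}
Lastly, we fix a H\"older cusp and allow any convex regularity at the maxima.

\begin{theorem}\label{thm:convex}
Let $\omega(h)=Mh^\alpha$ with $0<\alpha<1$. The minimax regret is bounded in $T$ if and only if $g(s)=O(s/\ln(1/s))$ as $s\to0$.
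\end{theorem}
\begin{proof}
If the condition holds, then $g\le\tilde g$ on $[0,1]$, where $\tilde g(s)=Cs/\ln(e/s)$ for some $C$. The function $\tilde g$ is convex on $[0,1]$, and we extend it along its tangent at $1$. We have $\cF(g,\omega)\subset\cF(\tilde g,\omega)$. For the larger class, $\tilde g'(s)\le2C/\ln(e/s)$ and $\Lambda(s)=O(\ln(e/s))$ on $(0,1)$. Theorem~\ref{thm:upper} with $s_0\to0$ gives bounded regret.

Conversely, $g(s)\le g(1)s$ implies $\Gamma(s)\ge(1/\alpha-1)\ln(1/s)-O(1)$. If the regret is bounded, Theorem~\ref{thm:rand} with $T\to\infty$ shows that $g(s/4)\Gamma(s)/s$ is bounded for small $s$. This gives the stated condition.
\end{proof}

\end{document}
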